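\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=blue]{hyperref}

\newcommand{\nn}{\nonumber}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\sn}{{\textstyle\sum_n}\,}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A One-Neuron Proof of the Closed-Form Wolkowicz-Styan Upper Bound for Cross-Entropy Loss in Smooth Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
\maketitle

\begin{abstract}
The maximum eigenvalue of the loss Hessian is a standard measure of the sharpness of a trained neural network (NN), but it is rarely available as a formula.
For three-layer NNs with smooth activations and cross-entropy loss, Omae et al.\ (2026) bounded it in closed form by evaluating the traces of the Hessian and of its square and inserting them into the Wolkowicz-Styan inequality.
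Their derivation partitions the Hessian by layers and multiplies out the resulting Kronecker products.
This paper gives a short, self-contained proof of the same bound with the same closed forms.
We first separate the loss from the logit by the chain rule, and then group the parameters by neurons.
Both traces are determined by four scalar quantities, each of which is additive over the neurons.
It is therefore enough to evaluate them for a single neuron, where each takes one line.
The argument holds at every parameter value, for every dataset, and for every twice continuously differentiable activation.
\end{abstract}

\section{Introduction}
The curvature of the training loss has long been studied as a possible explanation of generalization in neural networks (NNs)~\cite{hochreiter, dinh}.
Its usual summary is the maximum eigenvalue $\lambda_1$ of the loss Hessian $\bm{H}$.
This eigenvalue can be estimated numerically even for large models~\cite{ghorbani, yao}, but a formula is needed to see how it depends on the weights and the data.

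Omae et al.~\cite{omae} supplied such a formula, in the form of an upper bound, for binary classifiers with one smooth hidden layer.
Their main theorem has two parts.
The first is the inequality of Wolkowicz and Styan~\cite{ws}, which bounds $\lambda_1$ in terms of $\tr(\bm{H})$ and $\tr(\bm{H}^2)$ (Theorem~1 in~\cite{omae}).
The second is the exact evaluation of these traces (Theorems~2 and~5 in~\cite{omae}).
The work lies in the second part, whose derivation occupies twelve subsections of their appendix.

In this paper, we reduce that derivation to a calculation for one neuron.
The loss couples all hidden neurons to each other, but the logit is a sum of terms with no parameters in common.
Once the chain rule has expressed the two traces through derivatives of the logit, no interaction between different neurons remains to be computed.
We recover both closed forms entry by entry, and we include the classical proof of the inequality so that no result of~\cite{omae} or~\cite{ws} is assumed.
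The complete argument consists of Eq.~\eqref{eq_gn} and Appendix~\ref{sec_proofs}.

\section{Related works}
The bound of Wolkowicz and Styan~\cite{ws} is the Laguerre-Samuelson inequality~\cite{samuelson, jensen} applied to a real spectrum.
Omae et al.~\cite{omae} made it explicit for the present model.
In a sequel~\cite{omae2}, they quoted the two trace formulas and differentiated them to obtain a regularizer; they also noted that the activation may be chosen freely.
We know of no derivation of the full pair of formulas other than the one in~\cite{omae}.

The tools that we use are standard.
Eq.~\eqref{eq_gn} is the Gauss-Newton decomposition~\cite{schraudolph}, which Singh et al.~\cite{singh}, among many others, used to analyze the structure of the Hessian.
The work closest in method is that of Jacot et al.~\cite{jacot2}.
They studied the moments $\tr(\bm{H}^k)$ of wide deep networks through this decomposition, using the neural tangent kernel~\cite{jacot1}, the Laplacian of the output, and the inner product of two output Hessians.
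These are three of the four quantities in our Lemma~\ref{lem_four}, and their limiting formula for the last one has the same shape as Eq.~\eqref{eq_zz}.
The cross term between the two parts of the Hessian vanishes in their infinite-width limit, whereas here it must be kept.

It is also known that, with one hidden layer, the Hessian of the output is block diagonal over the neurons.
For instance, Riedl et al.~\cite{riedl} wrote down the blocks in Eq.~\eqref{eq_neuron} in their analysis of Newton's method for the squared loss.
Our contribution is the observation that these two known decompositions, applied in this order, give the exact theorem of~\cite{omae} with almost no calculation.

\section{Model and Loss Function}
\subsection{3-Layer Neural Network}
Let $(\bm{x}_i, q_i) \in \mathbb{R}^M \times \{0,1\}$, $i = 1, \dots, I$, be the training data, and put $\bm{h}_i = \mat{1 & \bm{x}_i^\top}^\top$.
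Hidden neuron $n \in \{1, \dots, N\}$ has input weights $\bm{w}_n \in \mathbb{R}^{M+1}$, including its bias, and an output weight $v_n \in \mathbb{R}$.
With output bias $v_0$, the logit of sample $i$ is
\begin{align}
z_i = v_0 + \sum_{n=1}^N v_n f(\bm{w}_n^\top \bm{h}_i). \label{eq_logit}
\end{align}
Throughout, $f$ is any function in $C^2(\mathbb{R})$.
This covers the linear, Sigmoid, Tanh, Softplus, and GELU activations of~\cite{omae}.
We list the $D = MN + 2N + 1$ parameters neuron by neuron:
\begin{align}
\bm{\theta} = (v_0;\ \bm{w}_1, v_1;\ \dots;\ \bm{w}_N, v_N). \nn
\end{align}
In~\cite{omae} they are listed layer by layer.
Reordering conjugates the Hessian by a permutation matrix, so it changes neither the eigenvalues nor the two traces.

When discussing one neuron, we drop its index $n$ and write
\begin{align}
f_i = f(\bm{w}^\top \bm{h}_i), \quad
f'_i = f'(\bm{w}^\top \bm{h}_i), \quad
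f''_i = f''(\bm{w}^\top \bm{h}_i). \nn
\end{align}
The symbol $\sum_n$ restores the index and sums over $1 \leq n \leq N$.
Thus $\sum_n v f''_i$ means $\sum_{n=1}^N v_n f''(\bm{w}_n^\top \bm{h}_i)$.
We also put
\begin{align}
\kappa_{ij} &= \bm{h}_i^\top \bm{h}_j = 1 + \bm{x}_i^\top \bm{x}_j, \nn \\
\rho_{ij} &= 1 + \sn f_i f_j, \qquad
\alpha_{ij} = \sn v^2 f'_i f'_j. \nn
\end{align}

\subsection{Cross-Entropy Loss}
The predicted probability is $p_i = s(z_i)$, where $s(z) = 1/(1 + e^{-z})$.
The loss is $L = \sum_{i=1}^I l_i$, with
\begin{align}
l_i &= -q_i \log p_i - (1 - q_i) \log(1 - p_i) \nn \\
&= \log(1 + e^{z_i}) - q_i z_i. \nn
\end{align}
The first and second derivatives of $l_i$ with respect to $z_i$ are, respectively,
\begin{align}
\delta_i = p_i - q_i, \qquad s'_i = p_i (1 - p_i). \nn
\end{align}
We write $\bm{o}_i = \mat{s'_i & \delta_i}^\top$ and $\bm{H} = \nabla^2_{\bm{\theta}} L$.

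\section{The Main Theorem}
Let $\lambda_1 \geq \dots \geq \lambda_D$ be the eigenvalues of the real symmetric matrix $\bm{H}$.
The result to be proved is the following.
\begin{theorem}[Theorem 1 in \cite{omae}] \label{th_main}
For every dataset and every $\bm{\theta} \in \mathbb{R}^D$,
\begin{align}
&\lambda_1 \leq \lambda_\mathrm{sup}(\bm{\theta}) = \mu + \sqrt{D-1}\, \sigma, \label{eq_main} \\
&\mu = \frac{\tr(\bm{H})}{D}, \qquad
\sigma = \sqrt{\frac{\tr(\bm{H}^2)}{D} - \mu^2}, \nn
\end{align}
where the two traces have the closed forms given in Theorems~\ref{th_tr1} and~\ref{th_tr2} below.
\end{theorem}
\begin{proof}
Appendix~\ref{pr_main} proves the inequality, and Appendices~\ref{pr_four} and~\ref{pr_traces} prove the closed forms.
\end{proof}

\section{Key Ingredients for the Main Theorem}
\subsection{Gradients and Hessian}
Let $\bm{g}_i = \nabla_{\bm{\theta}} z_i$ and $\bm{Z}_i = \nabla^2_{\bm{\theta}} z_i$ be the gradient and the Hessian of the logit.
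The chain rule gives $\nabla L = \sum_i \delta_i \bm{g}_i$ and $\nabla \delta_i = s'_i \bm{g}_i$.
Hence
\begin{align}
\bm{H} = \sum_{i=1}^I \big( s'_i\, \bm{g}_i \bm{g}_i^\top + \delta_i \bm{Z}_i \big). \label{eq_gn}
\end{align}
Only four kinds of scalars appear when we take the trace of this sum or of its square.
Their values are as follows.
\begin{lemma} \label{lem_four}
For all samples $i$ and $j$,
\begin{align}
\bm{g}_i^\top \bm{g}_j &= \kappa_{ij} \alpha_{ij} + \rho_{ij}, \label{eq_gg} \\
\tr(\bm{Z}_i) &= \kappa_{ii} \sn v f''_i, \label{eq_z} \\
\bm{g}_i^\top \bm{Z}_j \bm{g}_i &= \kappa_{ij}^2 \sn v^3 (f'_i)^2 f''_j + 2 \kappa_{ij} \sn v f_i f'_i f'_j, \label{eq_gzg} \\
\tr(\bm{Z}_i \bm{Z}_j) &= \kappa_{ij}^2 \sn v^2 f''_i f''_j + 2 \kappa_{ij} \sn f'_i f'_j. \label{eq_zz}
\end{align}
\end{lemma}
\begin{proof}
This is the one-neuron calculation in Appendix~\ref{pr_four}.
\end{proof}

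\subsection{Trace of the Hessian}
\begin{theorem}[Theorem 2 in \cite{omae}] \label{th_tr1}
\begin{align}
\tr(\bm{H}) = \sum_{i=1}^I \kappa_{ii} \big( s'_i \alpha_{ii} + \delta_i \sn v f''_i \big) + \sum_{i=1}^I s'_i \rho_{ii}. \label{eq_tr1}
\end{align}
The two sums over $i$ are the traces of the diagonal blocks of $\bm{H}$ belonging to $(\bm{w}_1, \dots, \bm{w}_N)$ and to $(v_0, \dots, v_N)$, respectively.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{pr_traces}.
\end{proof}

\subsection{Trace of the Square Hessian}
\begin{theorem}[Theorem 5 in \cite{omae}] \label{th_tr2}
\begin{align}
\tr(\bm{H}^2) = \sum_{i,j=1}^I \bm{o}_i^\top \big( \kappa_{ij}^2 \bm{\Phi}_{ij} + 2 \kappa_{ij} \bm{\Psi}_{ij} + \rho_{ij}^2 \bm{\Omega}_{ij} \big) \bm{o}_j, \label{eq_tr2}
\end{align}
where $\bm{\Omega}_{ij} = \mathrm{diag}(1, 0)$ and
\begin{align}
\bm{\Phi}_{ij} &= \mat{
\alpha_{ij}^2 & \sn v^3 (f'_i)^2 f''_j \\[3pt]
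\sn v^3 (f'_j)^2 f''_i & \sn v^2 f''_i f''_j }, \nn \\
\bm{\Psi}_{ij} &= \mat{
\alpha_{ij} \rho_{ij} & \sn v f_i f'_i f'_j \\[3pt]
\sn v f_j f'_j f'_i & \sn f'_i f'_j }. \nn
\end{align}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{pr_traces}.
\end{proof}
These are the matrices of~\cite{omae}, with their products of diagonal matrices written out as sums.
For example, $\alpha_{ij}$ appears there as $\widetilde{\bm{V}} \bm{F}'(\bm{y}_j) \bm{F}'(\bm{y}_i) \widetilde{\bm{V}}^\top$.
Likewise, $\kappa_{ij}$ and $\rho_{ij}$ are the entries of their Gram matrices $\bm{J}_I + \bm{X}^\top \bm{X}$ and $\bm{J}_I + \bm{R}^\top \bm{R}$.
The three terms of Eq.~\eqref{eq_tr2}, summed over $i$ and $j$, are thus the three Frobenius inner products in their statement.

\section{Discussion}
The saving comes from the choice of partition.
In~\cite{omae}, three layer blocks of the loss Hessian are derived separately, and each block couples all the neurons.
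Squaring produces nine matrix products, whose traces are evaluated one at a time, and the derivation uses six lemmas in all.
Here the layer blocks are never formed.
Three of the nine terms make up the single square $(\bm{g}_i^\top \bm{g}_j)^2$, and they are the only ones that contain a double sum over neurons.
Four more are Eq.~\eqref{eq_gzg} and its copy with $i$ and $j$ exchanged.
The last two are Eq.~\eqref{eq_zz}.
Apart from the scalar loss, the only function that has to be differentiated is $v f(\bm{w}^\top \bm{h}_i)$.

The proof also shows what each assumption is for.
Cross-entropy enters only through the numbers $\delta_i$ and $s'_i$.
All three theorems therefore hold whenever $l_i$ is a $C^2$ function of $z_i$, with $\delta_i$ and $s'_i$ read as its first two derivatives.
The restriction to one hidden layer is used only in Lemma~\ref{lem_four}.

The further estimates of the traces in~\cite{omae} are not needed for the main theorem, but we note that one of them requires a correction.
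Let $\zeta_1 = \sup (f')^2$ and $\zeta_2 = \sup |f''|$ be finite.
Since $s'_i \leq 1/4$ and $|\delta_i| < 1$, the first sum in Eq.~\eqref{eq_tr1} is at most
\begin{align}
\Big( \tfrac{1}{4} \zeta_1 \sn v^2 + \zeta_2 \sn |v| \Big) \sum_{i=1}^I \kappa_{ii}. \nn
\end{align}
Theorem~4 in~\cite{omae} states this with $|\sum_n v|$ in place of $\sum_n |v|$, and that version can fail.
Take $f = \tanh$, one sample with $\bm{x}_1 = \bm{0}$ and $q_1 = 0$, two neurons with biases $-1$ and $1$, and $(v_0, v_1, v_2) = (0, \varepsilon, -\varepsilon)$.
The sum in question equals $f''(-1)\, \varepsilon + O(\varepsilon^2)$, with $f''(-1) > 0$.
For small $\varepsilon > 0$, this exceeds the stated bound $\varepsilon^2 / 2$.

\section{Conclusion}
We have reproved the closed-form bound of Omae et al., including both exact trace formulas, from the chain rule, a calculation for one neuron, and the Cauchy-Schwarz inequality.
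For deeper networks with a scalar logit, Eqs.~\eqref{eq_main}, \eqref{eq_gn}, and~\eqref{eq_square} remain valid.
Extending the closed form to them would require a replacement for Lemma~\ref{lem_four}, which we have not pursued.

\appendices
\section{Proofs} \label{sec_proofs}
\subsection{Proof for Eq.~\eqref{eq_main}} \label{pr_main}
This is the classical argument for the Laguerre-Samuelson inequality.
The numbers $t_d = \lambda_d - \mu$ satisfy $\sum_d t_d = 0$ and $\sum_d t_d^2 = \tr(\bm{H}^2) - D\mu^2 = D \sigma^2$.
By the Cauchy-Schwarz inequality,
\begin{align}
t_1^2 = (t_2 + \dots + t_D)^2 \leq (D-1)(D \sigma^2 - t_1^2). \nn
\end{align}
Rearranging gives $t_1^2 \leq (D-1) \sigma^2$. \qed

\subsection{Proof for Eqs.~\eqref{eq_gg}--\eqref{eq_zz}} \label{pr_four}
The summands in Eq.~\eqref{eq_logit} depend on disjoint groups of parameters.
Hence $\bm{g}_i$ is the concatenation of their gradients, and $\bm{Z}_i$ is block diagonal with their Hessians as blocks.
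Each of the four left-hand sides is therefore a sum of one contribution per group.

The bias $v_0$ has gradient $1$ and Hessian $0$, so it contributes only the constant $1$ in $\rho_{ij}$.
For one neuron, the gradient and the Hessian of $v f(\bm{w}^\top \bm{h}_i)$ with respect to $(\bm{w}, v)$ are
\begin{align}
\hat{\bm{g}}_i = \mat{ v f'_i \bm{h}_i \\ f_i }, \qquad
\hat{\bm{Z}}_i = \mat{ v f''_i \bm{h}_i \bm{h}_i^\top & f'_i \bm{h}_i \\ f'_i \bm{h}_i^\top & 0 }. \label{eq_neuron}
\end{align}
Since $\bm{h}_i^\top \bm{h}_j = \kappa_{ij}$, its four contributions are
\begin{align}
\hat{\bm{g}}_i^\top \hat{\bm{g}}_j &= \kappa_{ij} v^2 f'_i f'_j + f_i f_j, \nn \\
\tr(\hat{\bm{Z}}_i) &= \kappa_{ii} v f''_i, \nn \\
\hat{\bm{g}}_i^\top \hat{\bm{Z}}_j \hat{\bm{g}}_i &= v f''_j (\kappa_{ij} v f'_i)^2 + 2 f'_j (\kappa_{ij} v f'_i) f_i, \nn \\
\tr(\hat{\bm{Z}}_i \hat{\bm{Z}}_j) &= \kappa_{ij}^2 v^2 f''_i f''_j + 2 \kappa_{ij} f'_i f'_j. \nn
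\end{align}
Summing over the neurons proves the lemma. \qed

\subsection{Proofs for Eqs.~\eqref{eq_tr1} and \eqref{eq_tr2}} \label{pr_traces}
By Eq.~\eqref{eq_gn}, $\tr(\bm{H}) = \sum_i ( s'_i\, \bm{g}_i^\top \bm{g}_i + \delta_i \tr(\bm{Z}_i) )$.
Inserting Eqs.~\eqref{eq_gg} and~\eqref{eq_z} gives Eq.~\eqref{eq_tr1}.
By Eq.~\eqref{eq_neuron}, the diagonal entries belonging to $v_0, \dots, v_N$ account for $\sum_i s'_i (1 + \sum_n f_i^2) = \sum_i s'_i \rho_{ii}$, which proves the statement about the two blocks.

Squaring Eq.~\eqref{eq_gn} and taking the trace gives
\begin{align}
\tr(\bm{H}^2) = \sum_{i,j=1}^I \bm{o}_i^\top
\mat{
(\bm{g}_i^\top \bm{g}_j)^2 & \bm{g}_i^\top \bm{Z}_j \bm{g}_i \\[3pt]
\bm{g}_j^\top \bm{Z}_i \bm{g}_j & \tr(\bm{Z}_i \bm{Z}_j)
} \bm{o}_j. \label{eq_square}
\end{align}
By Eq.~\eqref{eq_gg}, the upper-left entry is $\kappa_{ij}^2 \alpha_{ij}^2 + 2 \kappa_{ij} \alpha_{ij} \rho_{ij} + \rho_{ij}^2$.
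The other three entries are given by Eq.~\eqref{eq_gzg}, by the same equation with $i$ and $j$ exchanged, and by Eq.~\eqref{eq_zz}.
The matrix is thus $\kappa_{ij}^2 \bm{\Phi}_{ij} + 2 \kappa_{ij} \bm{\Psi}_{ij} + \rho_{ij}^2 \bm{\Omega}_{ij}$, which proves Eq.~\eqref{eq_tr2}. \qed

\end{document}
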